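# Familial inference: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A familial test asks whether any centre in the Huber family equals a hypothesized value. Thompson, Forbes, MacEachern, and Peruggia proposed such a test, based on the Bayesian bootstrap, together with a theorem that it is consistent under the null and the alternative. This note proves their theorem from two elementary observations. The Huber score is an integral of signed indicators, so one variance calculation controls it over the entire family. Near the median, the sign of the centre is decided by a majority of the mass. No covering argument, probability metric, or Glivenko–Cantelli theorem is needed. The argument also closes a gap at the median end of the original proof.

## 1 Introduction

A conclusion about the centre of a distribution can depend on which centre is examined. To guard against this, Thompson et al. (2024) test a whole family $\{\mu_0(\lambda):\lambda\in\Lambda\}$ at once. For a point null $m_0$, their hypotheses are

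$$
\mathrm H_0:\mu_0(\lambda)=m_0\text{ for some }\lambda\in\Lambda\quad\text{vs.}\quad\mathrm H_1:\mu_0(\lambda)\neq m_0\text{ for all }\lambda\in\Lambda .
$$

The family is generated by the loss function of Huber (1964), and its posterior is sampled with the Bayesian bootstrap of Rubin (1981). Their main theorem says that a single posterior draw identifies the correct hypothesis with probability tending to one, provided the population family either strictly crosses $m_0$ or stays away from it.

The only earlier proof we know is the original one (Thompson et al. 2024, Appendix B). It uses four lemmas to show that the bootstrap score converges uniformly in $\lambda$. The bootstrap distribution is compared with the empirical distribution through a variance bound, an epsilon-net, and a union bound. The empirical distribution is then compared with the population through the Lévy metric and the Glivenko–Cantelli theorem. One could instead quote a uniform law for randomly weighted sums (van der Vaart and Wellner 1996, Section 3.6; Spencer and Miller 2022), but that moves the covering argument into the citation.

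Our first step removes this machinery. The score is an integral over the truncation level, so its largest error is at most the integral of some pointwise errors, and these are bounded directly against the population. The device of integrating pointwise variance bounds is borrowed from the study of empirical measures in Kantorovich distance (see, e.g., Bobkov and Ledoux 2019). Like the original proof, we locate a centre through the sign of a monotone score, an idea that goes back at least to Huber (1964); see also van der Vaart (1998, Lemma 5.10).

Our second step handles small $\lambda$, where uniform convergence of the score is not enough. Under $\mathrm H_1$, the original proof takes the population score to be bounded away from zero on all of $\Lambda=[0,\bar\lambda]$. This cannot happen, because the score is at most $\lambda$ in absolute value. A one-line majority bound supplies what is missing.

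## 2 Bayesian nonparametric test

### 2.1 Inference problem

For $\lambda>0$, the Huber function $\ell_\lambda(z)$ equals $z^2/2$ when $|z|<\lambda$ and $\lambda|z|-\lambda^2/2$ otherwise. Its derivative is

$$
\psi_\lambda(z):=\operatorname{sign}(z)\min(|z|,\lambda).
$$

A *$\lambda$-centre* of a distribution $P$ on $\mathbb R$ is a minimizer of

$$
\mu\mapsto\int\{\ell_\lambda(x-\mu)-\ell_\lambda(x)\}\,dP(x).
$$

Subtracting $\ell_\lambda(x)$ makes the integrand bounded, and it leaves the minimizers unchanged whenever the expected loss is finite. The objective is convex, so the $\lambda$-centres are the zeros of its negative derivative, the *score*

$$
\mu\mapsto\int\psi_\lambda(x-\mu)\,dP(x). \tag{2.1}
$$

The score is continuous and nonincreasing, with limits $\lambda$ and $-\lambda$. Its zeros therefore form a nonempty compact interval.

The loss degenerates at $\lambda=0$, where the family is completed by its limit, the median (Thompson et al. 2024; see also Lee and Jung 2024). Thus a *$0$-centre* is a median of $P$. The medians also form a nonempty compact interval.

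### 2.2 Bayesian bootstrap

Given observations $X_1,\ldots,X_n$ and independent weights $(w_1,\ldots,w_n)\sim\operatorname{Dirichlet}(1,\ldots,1)$, a Bayesian bootstrap draw is the distribution

$$
G_n:=\sum_{i=1}^nw_i\delta_{X_i}.
$$

Almost surely, the weights are positive and no subset of them sums to $1/2$. On this event $G_n$ has exactly one $\lambda$-centre for every $\lambda\geq0$, denoted by $\hat\mu(\lambda)$. Indeed, an interval of medians would split the weights into equal halves. For $\lambda>0$, if $\sum_iw_i\psi_\lambda(X_i-\mu)$ vanished on an open interval, each of its nonincreasing terms would be constant there, and hence equal to $\pm\lambda w_i$. The weights would again split equally.

## 3 Huber family

Centres move with shifts and reflections of the data, so it is enough to compare them with zero. Write

$$
A(P,\lambda):=\int\psi_\lambda(x)\,dP(x)
$$

for the score at zero. It is continuous in $\lambda$, since $|\psi_\lambda-\psi_{\lambda'}|\leq|\lambda-\lambda'|$. Monotonicity of (2.1) gives the following rule.

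**Sign rule.** *For $\lambda>0$, zero is a $\lambda$-centre of $P$ if and only if $A(P,\lambda)=0$. Otherwise, every $\lambda$-centre has the sign of $A(P,\lambda)$.*

For small $\lambda$, Lemma 1 reads the sign from a single tail probability.

**Lemma 1.** *Let $P$ be a distribution on $\mathbb R$.*

*(a) If all medians of $P$ are positive, then $P(\tau,\infty)>1/2$ for all sufficiently small $\tau>0$.*

*(b) If $\tau>0$ and $P(\tau,\infty)>1/2$, then all $\lambda$-centres of $P$ with $0\leq\lambda\leq\tau$ are positive.*

Appendix A contains the proof.

## 4 Consistency

We state the theorem in a form that does not require the population centres to be unique.

**Theorem 1.** *Suppose $X_1,\ldots,X_n$ are iid from a distribution $P_0$ on $\mathbb R$, and let $\hat\mu(\lambda)$ be as in Section 2.2. Fix $m_0\in\mathbb R$ and $\Lambda=[0,\bar\lambda]$ with $0<\bar\lambda<\infty$. Write $C_0(\lambda)$ for the set of $\lambda$-centres of $P_0$.*

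1. *If $C_0(\lambda_-)\subset(-\infty,m_0)$ and $C_0(\lambda_+)\subset(m_0,\infty)$ for some $\lambda_-,\lambda_+\in\Lambda$, then*
$$
\lim_{n\to\infty}\Pr(\exists\,\lambda\in\Lambda:\hat\mu(\lambda)=m_0)=1.
$$
2. *If $m_0\notin C_0(\lambda)$ for every $\lambda\in\Lambda$, then*
$$
\lim_{n\to\infty}\Pr(\forall\,\lambda\in\Lambda:\hat\mu(\lambda)\neq m_0)=1.
$$

Theorem 1 of Thompson et al. (2024) is the case $C_0(\lambda)=\{\mu_0(\lambda)\}$. The first condition then says that $\mu_0$ strictly crosses $m_0$, and the second holds when $\mu_0$ is bounded away from $m_0$. No moments, density, or continuity are required of $P_0$.

The proof is in Appendix B. In outline, a strict crossing is a change of sign in $A(P_0,\cdot)$, which $A(G_n,\cdot)$ inherits. Under the alternative, Lemma 1 keeps $\hat\mu$ off the null value on a short interval $[0,\tau]$, and uniform convergence of the score does so on $[\tau,\bar\lambda]$. Appendix C, which the proof does not use, checks that nothing is lost by our treatment of $\lambda=0$ or of non-unique centres.

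## 5 Concluding remarks

The same argument reaches the mean. Suppose $\operatorname E|X_1|<\infty$, take $\Lambda=[0,\infty]$, and set $\psi_\infty(x)=x$, so that the $\infty$-centre is the mean. The sign rule persists, and $A(P_0,\cdot)$ and $A(G_n,\cdot)$ are continuous on the compact set $[0,\infty]$. The integrand in (B.3) below has expectation at most

$$
\min\left\{\sqrt{2/(n+1)},\ 2\Pr(|X_1|>t)\right\}.
$$

By dominated convergence, the uniform error $\Delta_n$ defined there still satisfies $\operatorname E\Delta_n\to0$. The two cases of the proof need nothing more from $\Delta_n$. Theorem 1 therefore holds for the full family, from median to mean, whenever the mean exists.

Like the original result, Theorem 1 is silent about a family that touches $m_0$ without crossing it.

## Appendix A Huber family

### A.1 Proof of Lemma 1

*Proof.* The smallest median is $\min\{x:P(-\infty,x]\geq1/2\}$. Hence $P(\tau,\infty)>1/2$ exactly when $\tau$ lies below every median. This gives (a), and also (b) for $\lambda=0$. For $0<\lambda\leq\tau$, the function $\psi_\lambda$ equals $\lambda$ on $(\tau,\infty)$ and is at least $-\lambda$ elsewhere. Thus

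$$
A(P,\lambda)\geq\lambda\{2P(\tau,\infty)-1\}>0,
$$

and the sign rule applies. ∎

## Appendix B Consistency

### B.1 Proof of Theorem 1

Put

$$
r_n:=\sqrt{\frac2{n+1}}\quad\text{and}\quad\Delta_n:=\sup_{\lambda\in\Lambda}|A(G_n,\lambda)-A(P_0,\lambda)|.
$$

Lemma 2 contains all the estimates we need.

**Lemma 2.** *For every measurable $f:\mathbb R\to[-1,1]$,*

$$
\operatorname E\left|\int f\,d(G_n-P_0)\right|\leq r_n. \tag{B.1}
$$

*Consequently,*

$$
\operatorname E\Delta_n\leq\bar\lambda r_n. \tag{B.2}
$$

*Proof.* The weights sum to one, so the integral in (B.1) equals $\sum_iw_iY_i$, where $Y_i:=f(X_i)-\operatorname Ef(X_i)$. The $Y_i$ are independent of one another and of the weights, with mean zero and variance at most one. Since $\operatorname Ew_i^2=2/\{n(n+1)\}$,

$$
\operatorname E\Big(\sum_{i=1}^nw_iY_i\Big)^2=\sum_{i=1}^n\operatorname E(w_i^2)\operatorname E(Y_i^2)\leq r_n^2 .
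$$

The Cauchy–Schwarz inequality gives (B.1).

Now let $s_t(x):=\operatorname{sign}(x)1(|x|>t)$, so that $\psi_\lambda(x)=\int_0^\lambda s_t(x)\,dt$. By Fubini's theorem,

$$
\Delta_n=\sup_{\lambda\in\Lambda}\left|\int_0^\lambda\!\int s_t\,d(G_n-P_0)\,dt\right|\leq\int_0^{\bar\lambda}\left|\int s_t\,d(G_n-P_0)\right|dt. \tag{B.3}
$$

Taking expectations and applying (B.1) to each $s_t$ gives (B.2). ∎

*Proof of Theorem 1.* Shift the data so that $m_0=0$.

**Case 1: the family crosses zero.** If $\lambda_+=0$, Lemma 1 allows us to replace it by a small positive value. By reflection, the same is true of $\lambda_-$. The sign rule then gives

$$
A(P_0,\lambda_-)<0<A(P_0,\lambda_+).
$$

Let $c>0$ be the smaller of the two absolute values. When $\Delta_n<c$, the continuous function $A(G_n,\cdot)$ has opposite signs at $\lambda_-$ and $\lambda_+$. It therefore vanishes at some $\lambda>0$ between them, and there $\hat\mu(\lambda)=0$. By Markov's inequality and (B.2),

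$$
\Pr(\forall\,\lambda\in\Lambda:\hat\mu(\lambda)\neq0)\leq\Pr(\Delta_n\geq c)\leq\frac{\bar\lambda r_n}{c}\to0.
$$

**Case 2: the family avoids zero.** The medians of $P_0$ form an interval that excludes zero, so after a reflection we may assume they are positive. By Lemma 1(a), choose $\tau\in(0,\bar\lambda)$ with

$$
b:=P_0(\tau,\infty)-\tfrac12>0.
$$

By the sign rule, the continuous function $A(P_0,\cdot)$ has no zero on $[\tau,\bar\lambda]$, so

$$
c:=\min_{\tau\leq\lambda\leq\bar\lambda}|A(P_0,\lambda)|>0.
$$

When $G_n(\tau,\infty)>1/2$, Lemma 1(b) shows that $\hat\mu$ has no zero on $[0,\tau]$. When $\Delta_n<c$, the sign rule shows that it has none on $[\tau,\bar\lambda]$. Markov's inequality, with (B.1) for $f=1_{(\tau,\infty)}$ and (B.2), now yields

$$
\Pr(\exists\,\lambda\in\Lambda:\hat\mu(\lambda)=0)\leq\Pr\{G_n(\tau,\infty)\leq\tfrac12\}+\Pr(\Delta_n\geq c)\leq\frac{r_n}{b}+\frac{\bar\lambda r_n}{c}\to0.\qquad∎
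$$

## Appendix C Conventions

### C.1 The endpoint $\lambda=0$

Take $m_0=0$. Including the median in $\Lambda$ adds no assumption to the original theorem. In Case 1, the root obtained is positive in any event. For Case 2, suppose only that the centres with $0<\lambda\leq\bar\lambda$ lie at distance at least $d>0$ from zero. Choose $0<\lambda<\min(d,\bar\lambda)$. After a reflection, all $\lambda$-centres exceed $\lambda$, so the score (2.1) is positive at $\mu=\lambda$:

$$
0<\int\psi_\lambda(x-\lambda)\,dP_0(x)\leq\lambda\{2P_0(0,\infty)-1\}.
$$

Hence zero is not a median, and the condition of Case 2 holds at $\lambda=0$ automatically.

Moreover, Lemma 1 applied after shifts and reflections shows that a unique median is the limit of the $\lambda$-centres as $\lambda\downarrow0$. Defining $\hat\mu(0)$ by continuity therefore gives the same estimator.

### C.2 Non-unique centres

When centres are not unique, it is not enough to impose the hypotheses on an arbitrary selection from $C_0(\lambda)$. Let $P_0$ put mass $1/2$ on each of $\pm1$, and take $\bar\lambda=2$ and $m_0=1/2$. The selection $\mu_0\equiv0$ is bounded away from $m_0$.

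Write $W:=G_n(\{1\})$. The score of $G_n$ at $m_0$ is $W-1/2$ for $\lambda=1/2$ and $2W-3/2$ for $\lambda=2$. Thus $\hat\mu$ meets $m_0$ whenever $1/2<W<3/4$. The variable $W$ is symmetric about $1/2$, almost surely differs from $1/2$, and converges to it in probability by (B.1). This event therefore has probability tending to $1/2$, and the second conclusion of Theorem 1 fails.
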